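# Subgradients and Fenchel–Rockafellar duality in operator algebras: monotone completeness is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Duality for vector-valued convex programs was first developed for objectives with values in an order complete vector lattice. Zowe [15] proved the Fenchel theorem in that setting. Zălinescu [14] derived the Fenchel–Rockafellar theory from one fact: a convex operator has a subgradient at every intrinsic core point of its domain. The dominated extension theorem forces the least upper bound property on the range [3], [13]. It therefore fails for the usual order of self-adjoint operators, since a C\*-algebra is lattice ordered only when it is commutative [12].

Subgradients require less. By the work of Fel'dman [5] and Borwein [4], it suffices that bounded decreasing nets have infima, as they do in every von Neumann algebra. In the converse direction, Németh [8] studied the ranges in which directional minorants always exist, and Linke [6] gave sublinear operators into spaces $C(K)$ with empty subdifferential. We know of no earlier converse for noncommutative algebras.

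Here we prove the converse for the self-adjoint part $Z$ of every C\*-algebra, and more generally for every norm-closed Jordan algebra of self-adjoint operators. The following properties of such a $Z$ are equivalent (Theorem 3.1):

- $Z$ is monotone complete;
- convex operators into $Z$ have subgradients at intrinsic core points;
- strong duality holds for all problems which satisfy the core condition and whose value operator exists;
- every sublinear operator into $Z$ has at least one linear minorant.

The main step is a characterization of monotone completeness which does not mention convexity: it is enough that an element can be inserted between any two chains, one lying below the other (Theorem 2.2). The lattice operations are replaced in its proof by a partial Fenchel conjugate of quadratic forms. The multiplicative structure is essential, for the converse fails in a closed hyperplane of $\ell_\infty$ (Theorem 3.2).

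As applications, we characterize monotone complete C\*-algebras by their maximal chains and by the extension of positive maps between commutative domains. When $Z$ has a strictly positive functional, we show that convex operators of one real variable already decide the question.

## 1. Preliminaries

The letters $X,Y$ stand for real vector spaces. The letter $Z$ stands for an ordered vector space whose positive cone $C$ satisfies $C\cap -C=\{0\}$. A *chain* is a nonempty totally ordered set.

The space $Z$ is *Archimedean* if $nz\le u$ for all $n\in\mathbb N$ implies $z\le0$. It is *monotone complete* if every nonempty subset which is directed downwards and has a lower bound has an infimum in $Z$. For unital C\*-algebras this is the usual notion. In any $Z$ we have
$$\inf(A+B)=\inf A+\inf B \tag{1.1}$$
whenever the two infima on the right exist.

We follow the notation of [14]. Thus ${}^iD$ is the intrinsic core of $D$, $L(X,Z)$ is the space of linear operators, and $P_Y$ is the projection of $X\times Y$ onto $Y$. For $f:D(f)\subset X\to Z$ we put
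$$\partial f(x_0)=\{T\in L(X,Z): Tx-Tx_0\le f(x)-f(x_0)\ \text{ for all }x\in D(f)\},$$
$$f^c(T)=\sup\{Tx-f(x):x\in D(f)\}.$$
The domain $D(f^c)$ consists of those $T$ for which the supremum exists.

Suppose that $Z$ is Archimedean, that $p:X\to Z$ is sublinear, and that $Tx-z_0\le p(x)$ for all $x$. Replacing $x$ by $nx$ gives $T\le p$. So $p$ has an affine minorant only if it has a linear one.

**Lemma 1.1** (see [7]). *If every chain in $Z$ which has a lower bound has an infimum, then $Z$ is monotone complete.*

Proof. We use induction on the cardinality of the directed set. A finite one has a least element. By Iwamura's lemma [7], an infinite one is the union of a chain of directed subsets of smaller cardinality. Their infima form a chain with a lower bound, and the infimum of this chain is the required one. ∎

The next result is that of Fel'dman and Borwein. We include the short argument.

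**Theorem 1.1** ([5], [4]). *Let $Z$ be monotone complete, let $f:D(f)\subset X\to Z$ be convex, and let $x_0\in{}^iD(f)$. Then $\partial f(x_0)\ne\emptyset$.*

Proof. We may assume that $x_0=0$, $f(0)=0$ and that $D(f)$ spans $X$. For fixed $x$, the quotients $f(tx)/t$, where $t>0$ and $tx\in D(f)$, decrease as $t\downarrow0$. They are bounded below by $-f(-t_0x)/t_0$ for a small $t_0>0$. Their infimum $p(x)$ is sublinear by convexity and (1.1), and $p\le f$ on $D(f)$.

Every sublinear $q\le p$ satisfies $q(x)\ge-p(-x)$. Hence a chain of such operators has a pointwise infimum, which is again sublinear. By Zorn's lemma there is a minimal sublinear $q\le p$. Fix $x$ and put
$$q_x(y)=\inf_{t\ge0}\,\bigl(q(y+tx)-tq(x)\bigr).$$
The expression decreases in $t$ and is bounded below by $-q(-y)$. The operator $q_x$ is sublinear and $q_x\le q$, so $q_x=q$. Taking $t=1$ gives $q(x)+q(y)\le q(x+y)$. Thus $q$ is linear, and $q\in\partial f(0)$. ∎

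The following lemma is a tree argument of the kind familiar from the Erdős–Rado partition calculus.

**Lemma 1.2.** *Let $\Lambda,\Gamma$ be nonempty sets. There is a graph with vertex set $S$, whose edges carry labels from $\Lambda$, with the following property. For all maps $\tau:S\to\Gamma$ and $\theta:\Gamma\to\Lambda$ there are $\gamma\in\Gamma$ and an infinite set $S_0\subset\tau^{-1}(\gamma)$ such that any two points of $S_0$ are joined by an edge labelled $\theta(\gamma)$.*

Proof. Take an uncountable cardinal $\kappa>|\Gamma|$. Let $S$ consist of all maps $s:\alpha\to\Lambda$, where $\alpha<\kappa$ is an ordinal. If $t$ properly extends $s:\alpha\to\Lambda$, join $s$ and $t$ by an edge labelled $t(\alpha)$.

Given $\tau$ and $\theta$, define $\beta:\kappa\to\Lambda$ recursively by $\beta(\alpha)=\theta(\tau(\beta|_\alpha))$. The map $\alpha\mapsto\tau(\beta|_\alpha)$ takes some value $\gamma$ infinitely often. The corresponding restrictions $\beta|_\alpha$ form the set $S_0$. ∎

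**Definition 1.1.** A *JC-algebra* is a norm-closed real vector space $Z$ of bounded self-adjoint operators on a Hilbert space $H$, such that $z^2\in Z$ for all $z\in Z$. It carries the operator order, and it need not have a unit.

Examples are the self-adjoint part of any C\*-algebra, and the spin factors, whose positive cones are the Lorentz cones. A JC-algebra is Archimedean. Together with $a$ and $b$ it contains $ab+ba$ and $aba$. It also contains $\psi(a)$ for every continuous real function $\psi$ with $\psi(0)=0$.

Let $e$ be a projection in a JC-algebra $Z$, and put
$$Z_e=\{z\in Z: z\ge0,\ eze\ge e\}.$$
With respect to $H=eH\oplus(1-e)H$, write $z\in Z_e$ as
$$z=\begin{pmatrix}c&m^*\\ m&d\end{pmatrix},\qquad\text{and put}\qquad r=mc^{-1},\qquad s=d-mc^{-1}m^*.$$
Here $c\ge1$ on $eH$. Define
$$z^\sharp=\begin{pmatrix}-c^{-1}&r^*\\ r&s\end{pmatrix},\qquad z^\flat=\begin{pmatrix}c^{-1}-2&r^*\\ r&-s\end{pmatrix}.$$

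**Lemma 1.3.** *Let $z,z_1,z_2\in Z_e$. Then*

(i) *$z^\sharp,z^\flat\in Z$;*

(ii) *$z_1\le z_2$ implies $z_1^\sharp\le z_2^\sharp$ and $z_1^\flat\ge z_2^\flat$;*

(iii) *$0\le z^\sharp-z^\flat\le\operatorname{diag}(2,2s)$;*

(iv) *$\langle z(\xi+\eta),\xi+\eta\rangle\ge\|\xi+r^*\eta\|^2+\langle s\eta,\eta\rangle$ for $\xi\in eH$ and $\eta\in(1-e)H$.*

Proof. (i) Regard each block as an operator on $H$. The operators $c=eze$, $k=m+m^*=ez+ze-2c$ and $d=z-c-k$ belong to $Z$. The spectrum of $c$ lies in $\{0\}\cup[1,\infty)$, so its inverse on $eH$, extended by zero, belongs to $Z$ as well. Finally, $r+r^*=kc^{-1}+c^{-1}k$ and $s=d-kc^{-1}k$.

(ii) Let $\xi\in eH$ and $\eta\in(1-e)H$. Then
$$\langle z^\sharp(\xi+\eta),\xi+\eta\rangle=\min_{\zeta\in eH}\bigl\{\langle z(\zeta+\eta),\zeta+\eta\rangle-2\operatorname{Re}\langle\zeta,\xi\rangle\bigr\}. \tag{1.2}$$
Indeed, the minimum is attained at $\zeta=c^{-1}(\xi-m^*\eta)$ and equals
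$$\langle d\eta,\eta\rangle-\langle c^{-1}(\xi-m^*\eta),\xi-m^*\eta\rangle,$$
which is the left side of (1.2). Hence $z^\sharp$ increases with $z$. With $\sigma=2e-1$ we have $z^\flat=-\sigma z^\sharp\sigma-2e$, so $z^\flat$ decreases with $z$.

(iii) Taking $\xi=0$ in (1.2) shows that $s\ge0$. Moreover $z^\sharp-z^\flat=\operatorname{diag}(2-2c^{-1},2s)$, and $0\le c^{-1}\le1$.

(iv) The left side equals $\langle c(\xi+r^*\eta),\xi+r^*\eta\rangle+\langle s\eta,\eta\rangle$, and $c\ge1$. ∎

**Remark 1.1.** The operator $z^\sharp$ is the symmetric principal pivot transform of $z$. For matrices, its monotonicity is a theorem of Pascoe and Tully-Doyle [10]; see [2] for a variational treatment. What we shall exploit is that $z^\sharp$ and $z^\flat$ move in opposite directions while having the same off-diagonal block.

## 2. Interpolation between chains

**Definition 2.1.** A *gap* in $Z$ is a pair $(A,B)$ of chains such that $a\le b$ for all $a\in A$, $b\in B$, while no $z\in Z$ satisfies $a\le z\le b$ for all $a\in A$, $b\in B$.

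A monotone complete space has no gaps, since one can take $z=\inf B$.

Let $(A,B)$ be a gap. Then $A\cap B=\emptyset$. After discarding an initial part of $A$ and a final part of $B$, and translating, we may assume that $A$ has the least element $0$ and that $B$ has a greatest element $u$.

Consider the chain $\Omega=(A\cup B)\setminus\{0\}$. For $l\in A\cup B$, let $\chi_l$ be the indicator function of $\{\omega\in\Omega:\omega\le l\}$. Thus $\chi_0=0$ and $\chi_u=1$. The functions $\chi_l$, $l\in\Omega$, are linearly independent. Their span $E$ consists of the functions which, for some points $0=l_0<\dots<l_n=u$ of $A\cup B$, take a constant value $t_k$ on each interval $(l_{k-1},l_k]$ of $\Omega$. Define a linear operator
$$\mu:E\to Z,\qquad \mu(\chi_l)=l. \tag{2.1}$$
It sends the function just described to $\sum_k t_k(l_k-l_{k-1})$, so it is positive. Finally, let $h$ be the indicator function of $A\cap\Omega$. Then
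$$\chi_a\le h\le\chi_b\qquad\text{for all }a\in A,\ b\in B. \tag{2.2}$$

We write $\mathbb R^{(S)}$ for the space of finitely supported real functions on $S$.

**Theorem 2.1.** *Let $Z$ be an Archimedean ordered vector space which has a gap. Then there are a set $S$, an element $u\ge0$ and a sublinear operator $p:\mathbb R^{(S)}\to Z$ such that $p(x)\le\|x\|_1u$ for all $x$, and $p$ has no affine minorant.*

Proof. Keep the notation above, and take the graph of Lemma 1.2 for $\Lambda=A\times B$ and $\Gamma=Z$. Call an edge labelled $(a,b)$ *active at* $\omega\in\Omega$ if $\omega\le a$ or $\omega>b$. Let $K_\omega$ be the set of all $g:S\to\{0,1\}$ which take the value $h(\omega)$ on at least one end of every edge active at $\omega$. This set contains the constant function $h(\omega)$. Put
$$\pi(x)(\omega)=\max_{g\in K_\omega}\sum_{s\in S}x(s)g(s),\qquad x\in\mathbb R^{(S)}.$$
This expression is sublinear in $x$ and does not exceed $\|x\|_1$.

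We claim that $\pi(x)\in E$. Let $F$ be the support of $x$. A function $F\to\{0,1\}$ is the restriction of a member of $K_\omega$ exactly when it satisfies the defining condition for the edges inside $F$. Indeed, it can then be extended by the value $h(\omega)$.

Let $l_0<\dots<l_n$ consist of $0$, $u$ and the entries of the labels of the edges inside $F$. On each interval $(l_{k-1},l_k]$, the set of active edges inside $F$ is constant. The function $h$ is also constant on this interval, unless $l_{k-1}\in A$ and $l_k\in B$. On that exceptional interval no edge inside $F$ is active, so every function $F\to\{0,1\}$ is allowed, whatever the value of $h(\omega)$. Thus $\pi(x)$ is constant on every interval, which proves the claim.

Consequently $p=\mu\circ\pi$ is a sublinear operator into $Z$, and $p(x)\le\|x\|_1u$.

Suppose that $p$ has an affine minorant. Then it has a linear minorant $T$. Put $\tau(s)=T\delta_s$, where $\delta_s$ is the unit vector at $s$. Since $(A,B)$ is a gap, for each $z\in Z$ we can choose $\theta(z)=(a,b)\in A\times B$ for which $a\le z\le b$ is false. Lemma 1.2 gives $z\in Z$ and an infinite set $S_0$ such that $T\delta_s=z$ on $S_0$, and all pairs in $S_0$ are edges labelled $\theta(z)=(a,b)$.

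Let $x$ be the indicator function of $n$ points of $S_0$. If $\omega>b$, then $h(\omega)=0$, and each $g\in K_\omega$ equals $1$ on at most one of these points. If $\omega\le a$, then $h(\omega)=1$, and each $g\in K_\omega$ vanishes on at most one of them. Therefore
$$\pi(x)\le n\chi_b+1,\qquad \pi(-x)\le1-n\chi_a.$$
Applying $\mu$ and using $T\le p$, we obtain $n(z-b)\le u$ and $n(a-z)\le u$ for every $n$. Hence $a\le z\le b$, contrary to the choice of $\theta(z)$. ∎

We now turn to operator algebras.

**Lemma 2.1.** *Let $Z$ be a JC-algebra without gaps, and let $y\in Z$, $y\not\le0$. Then there are a nonzero projection $e\in Z$ and $\delta>0$ such that $eye\ge\delta e$.*

Proof. Choose $\delta>0$ such that the spectrum of $y$ meets $(2\delta,\infty)$. Take continuous functions $\psi_1,\psi_2:\mathbb R\to[0,1]$ as follows: $\psi_1$ vanishes on $(-\infty,\delta]$ and equals $1$ on $[2\delta,\infty)$, while $\psi_2$ is nonzero exactly on $(2\delta,\infty)$. Put $v=\psi_1(y)$ and $g=\psi_2(y)$.

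The operators $g^{1/n}\in Z$ increase strongly to a nonzero projection $g_0$, which need not belong to $Z$. Consider
$$M=\{z\in Z:g^{1/n}\le z\le v\ \text{ for all }n\}=\{z\in Z:g_0\le z\le v\}.$$
This set contains $v$. Since $Z$ has no gaps, every chain in $M$ has a lower bound in $M$. So $M$ has a minimal element $e$.

From $g_0\le e\le1$ we get $eg_0=g_0=g_0e$. Hence $g_0\le e^2\le e$, so $e^2\in M$ and $e^2=e$. Thus $e$ is a nonzero projection. Since $e\le v$, its range lies in the spectral subspace of $y$ corresponding to $[\delta,\infty)$. This gives $eye\ge\delta e$. ∎

**Lemma 2.2.** *Let $Z$ be a JC-algebra without gaps, let $e\in Z$ be a projection, and let $Q\subset Z_e$ be a chain. Then there is $q\in Z$ such that $eqe=e$ and*
$$0\le q\le5z\qquad\text{for all }z\in Q.$$

Proof. By Lemma 1.3 (i) and (ii), the sets $\{z^\flat:z\in Q\}$ and $\{z^\sharp:z\in Q\}$ are chains in $Z$. If $z_1,z_2\in Q$ and $z$ is the smaller of the two, then
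$$z_1^\flat\le z^\flat\le z^\sharp\le z_2^\sharp.$$
Since $Z$ has no gaps, there is $b\in Z$ with $z^\flat\le b\le z^\sharp$ for all $z\in Q$.

Let $a=(1-e)be$ be the lower left block of $b$. Then $k=a+a^*=eb+be-2ebe$ belongs to $Z$, and so does
$$q=(e+k)e(e+k)=\begin{pmatrix}1&a^*\\ a&aa^*\end{pmatrix}.$$
Clearly $q\ge0$ and $eqe=e$.

Fix $z\in Q$, with its operators $r$ and $s$, and put $w=z^\sharp-b$. The lower left block of $w$ is $r-a$. By Lemma 1.3 (iii),
$$0\le w\le z^\sharp-z^\flat\le\operatorname{diag}(2,2s).$$
For $\xi\in eH$ and $\eta\in(1-e)H$, the Cauchy–Schwarz inequality for $w$ gives
$$|\langle(r-a)\xi,\eta\rangle|^2\le\langle w\xi,\xi\rangle\langle w\eta,\eta\rangle\le4\|\xi\|^2\langle s\eta,\eta\rangle.$$
Hence $\|(r-a)^*\eta\|\le2\langle s\eta,\eta\rangle^{1/2}$. Using Lemma 1.3 (iv) in the last step, we find
$$\begin{aligned}
\langle q(\xi+\eta),\xi+\eta\rangle&=\|\xi+a^*\eta\|^2\\
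&\le\bigl(\|\xi+r^*\eta\|+2\langle s\eta,\eta\rangle^{1/2}\bigr)^2\\
&\le5\bigl(\|\xi+r^*\eta\|^2+\langle s\eta,\eta\rangle\bigr)\\
&\le5\langle z(\xi+\eta),\xi+\eta\rangle .
\end{aligned}$$
Thus $q\le5z$. ∎

**Theorem 2.2.** *A JC-algebra is monotone complete if and only if it has no gaps.*

Proof. Only sufficiency remains to be shown. Let $Z$ have no gaps, and let $Q\subset Z$ be a chain with a lower bound. Every chain of lower bounds of $Q$ is dominated by a lower bound of $Q$. So $Q$ has a maximal lower bound, and after a translation we may assume that this bound is $0$.

Let $y$ be any lower bound of $Q$, and suppose that $y\not\le0$. Take $e$ and $\delta$ from Lemma 2.1. For $z\in Q$ we have $z\ge0$ and $eze\ge eye\ge\delta e$, so $\delta^{-1}Q\subset Z_e$. Lemma 2.2 gives a nonzero $q\ge0$ such that $\delta q/5$ is a lower bound of $Q$. This contradicts the maximality of $0$.

Hence $\inf Q=0$, and Lemma 1.1 finishes the proof. ∎

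**Remark 2.1.** In a commutative algebra, $y\vee0$ is already a positive lower bound of $Q$, and the two lemmas are not needed. In general, $z\ge0$ and $z\ge y$ do not imply $z\ge y^+$. Lemma 2.2 overcomes this difficulty.

## 3. Duality Theory

Let $\Phi:D(\Phi)\subset X\times Y\to Z$ be an operator, not necessarily convex. As in [14], the primal and dual problems are
$$(\mathcal P)\qquad\inf\{\Phi(x,0):(x,0)\in D(\Phi)\},$$
$$(\mathcal D)\qquad\sup\{-\Phi^c(0,T):(0,T)\in D(\Phi^c)\}.$$

For $y\in\operatorname{co}P_YD(\Phi)$, let $V(y)$ be the set of all convex combinations $\sum_i\lambda_i\Phi(x_i,y_i)$ with $\sum_i\lambda_iy_i=y$. The *relaxed value operator* is $\varphi(y)=\inf V(y)$. If $\Phi$ is convex, then $\varphi(y)=\inf_x\Phi(x,y)$, and in particular $\varphi(0)=\inf\mathcal P$.

**Definition 3.1.** The operator $\Phi$ is *regular* if $0\in{}^i(\operatorname{co}P_YD(\Phi))$ and $\varphi(y)$ exists for every $y\in\operatorname{co}P_YD(\Phi)$.

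In the next theorem, $X$ and $Y$ range over all real vector spaces.

**Theorem 3.1.** *Let $Z$ be a JC-algebra, for instance the self-adjoint part of a C\*-algebra. The following are equivalent:*

(i) *$Z$ is monotone complete;*

(ii) *$\partial f(x_0)\neq\emptyset$ for every convex $f:D(f)\subset X\to Z$ and every $x_0\in{}^iD(f)$;*

(iii) *$\varphi(0)=\max\mathcal D$ for every regular $\Phi$;*

(iv) *the problem $(\mathcal D)$ has a feasible point for every regular convex $\Phi$;*

(v) *every sublinear operator $p:Y\to Z$ has a linear minorant;*

(vi) *$Z$ has no gaps.*

Proof. (i)⇒(ii) is Theorem 1.1.

(ii)⇒(iii). For $0<\lambda<1$ we have
$$\lambda V(y)+(1-\lambda)V(y')\subset V(\lambda y+(1-\lambda)y').$$
So $\varphi$ is convex, by (1.1).

Let $T\in L(Y,Z)$, and let $z$ be an upper bound of all the elements $Ty-\Phi(x,y)$. Taking convex combinations with $\sum_i\lambda_iy_i=0$, we see that $-z$ is a lower bound of $V(0)$. Hence
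$$z\ge-\varphi(0). \tag{3.1}$$
In particular, $-\Phi^c(0,T)\le\varphi(0)$ for every feasible $T$.

Now choose $T\in\partial\varphi(0)$. Then
$$Ty-\Phi(x,y)\le Ty-\varphi(y)\le-\varphi(0)\qquad\text{for all }(x,y)\in D(\Phi).$$
Together with (3.1), this shows that $\Phi^c(0,T)$ exists and equals $-\varphi(0)$.

(iii)⇒(iv) is clear.

(iv)⇒(v). Take $X=\{0\}$ and $\Phi(0,y)=p(y)$. This operator is convex and regular. A feasible point of $(\mathcal D)$ gives an affine minorant of $p$, and hence a linear one.

Finally, (v)⇒(vi) is Theorem 2.1, and (vi)⇒(i) is Theorem 2.2. ∎

**Remark 3.1.** In an order complete vector lattice, the core condition and the existence of $\varphi(0)$ already imply regularity [14, Theorem 1.2]. Assertion (iii) is then the duality formula of [14, Theorem 2.3].

For noncommutative C\*-algebras it is not enough to assume that $\varphi(0)$ exists. To see this, let $p:Y\to Z$ be sublinear, and let $T_0\le p$ be linear on a subspace $X\subset Y$. The operator $\Phi(x,y)=p(x+y)-T_0x$ satisfies the core condition, and $\varphi(0)=0$. By homogeneity, a dual feasible $T$ satisfies $Ty+T_0x\le p(x+y)$. So $T$ extends $T_0$ and $T\le p$. If such a $T$ always existed, the algebra would be commutative, by [3], [13] and [12].

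The next result shows that Theorem 3.1 does not extend to closed unital subspaces of C\*-algebras, even commutative ones. In particular, Theorem 1.1 has no converse for general ordered Banach spaces.

**Theorem 3.2.** *Let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and give*
$$Z=\{(g,\alpha,\beta)\in\ell_\infty\times\mathbb R^2:\ 2\lim\nolimits_{\mathcal U}g=\alpha+\beta\}$$
*the coordinatewise order. Then $Z$ has properties* (ii)–(vi) *of Theorem 3.1, but it contains a decreasing sequence of positive elements without an infimum.*

Proof. The implications from (ii) to (vi) used only that $Z$ is Archimedean. So it suffices to verify (ii).

Let $f=((f_n),f',f'')$ be convex. We may assume that $x_0=0$, $f(0)=0$ and that $D(f)$ spans $X$. Choose scalar subgradients $t_n\in\partial f_n(0)$. Given $x$, take $\varepsilon>0$ with $\pm\varepsilon x\in D(f)$. Then
$$-f_n(-\varepsilon x)\le\varepsilon t_n(x)\le f_n(\varepsilon x),$$
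so the sequence $(t_n(x))$ is bounded. The linear functional $t=\lim_{\mathcal U}t_n$ satisfies $2t\in\partial(f'+f'')(0)$. By the scalar sum rule [14, Theorem 3.4], we have $2t=t'+t''$ with $t'\in\partial f'(0)$ and $t''\in\partial f''(0)$. The operator $((t_n),t',t'')$ takes its values in $Z$ and belongs to $\partial f(0)$.

The decreasing sequence $z_k=(1_{[k,\infty)},2,0)$ has the lower bounds $(0,0,0)$ and $(0,2,-2)$. Its infimum would therefore have to be $(0,2,0)$, which is not in $Z$. ∎

## 4. Applications

The results above give two further descriptions of monotone complete algebras.

**Theorem 4.1.** *A JC-algebra $Z$ is monotone complete if and only if every maximal chain $N\subset Z$ is conditionally complete in its own order.*

Proof. Let $Z$ be monotone complete, and let a nonempty set $Q\subset N$ have a lower bound in $N$. Every element of $N$ either is a lower bound of $Q$ or dominates an element of $Q$. So the infimum of $Q$ in $Z$ is comparable with every element of $N$, and it belongs to $N$ by maximality.

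Conversely, let $A$ and $B$ be chains with $A$ below $B$. Extend $A\cup B$ to a maximal chain $N$. The infimum of $B$ in $N$ lies between $A$ and $B$. Thus $Z$ has no gaps, and Theorem 2.2 applies. ∎

**Remark 4.1.** Saitô and Wright [11] showed that monotone completeness of all maximal *commutative subalgebras* characterizes the AW\*-algebras among unital C\*-algebras. The passage from AW\*-algebras to monotone completeness is an old problem; see [1] for recent work. Theorem 4.1 shows that maximal *chains* detect monotone completeness itself.

**Theorem 4.2.** *A JC-algebra $Z$ is monotone complete if and only if the following holds. For every compact Hausdorff space $K$ and every closed subalgebra $G\subset C(K,\mathbb R)$ containing the constants, each positive linear operator $\nu:G\to Z$ has a positive linear extension to $C(K,\mathbb R)$.*

Proof. Let $Z$ be monotone complete. Since $G$ is a sublattice, for $x\in C(K,\mathbb R)$ the set $\{\nu(g):g\in G,\ g\ge x\}$ is directed downwards. It is bounded below by $-\|x\|\nu(1)$. Its infimum $p(x)$ is sublinear in $x$, so Theorem 1.1 gives a linear $T\le p$. Since $p=\nu$ on $G$, the operator $T$ extends $\nu$. Since $p(x)\le0$ for $x\le0$, it is positive.

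Now suppose that $Z$ is not monotone complete. By Theorem 2.2 it has a gap $(A,B)$. Construct $\Omega,E,\mu,h$ as in Section 2. The space $E$ is a unital subalgebra of $\ell_\infty(\Omega)=C(\beta\Omega,\mathbb R)$, and $\|\mu(g)\|\le\|g\|\,\|u\|$ for $g\in E$. Hence $\mu$ extends to a positive operator on the closure $G$ of $E$. If $T$ were a positive extension to $\ell_\infty(\Omega)$, then (2.1) and (2.2) would give $a\le Th\le b$ for all $a\in A$, $b\in B$. This is impossible. ∎

**Remark 4.2.** Positive maps on commutative C\*-algebras are completely positive. Thus a unital C\*-algebra is monotone complete exactly when it has Arveson's extension property for unital inclusions of *commutative* C\*-algebras. The first half of the proof is Kantorovich's classical argument. The second half depends on Theorem 2.2.

## 5. The continuous case

In this section $Z$ is a JC-algebra with its operator norm. We shall use that $a\le z\le b$ implies $\|z\|\le\max(\|a\|,\|b\|)$.

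**Theorem 5.1.** (i) *If $Z$ is monotone complete, then every continuous convex operator from an open convex subset of a Banach space into $Z$ has a continuous subgradient at every point.*

(ii) *If $Z$ is not monotone complete, then for some set $S$ there is a Lipschitz sublinear operator $p:\ell_1(S)\to Z$ which has no affine minorant, continuous or not.*

Proof. (i) Take $T\in\partial f(x_0)$, by Theorem 1.1. For small $x$,
$$f(x_0)-f(x_0-x)\le Tx\le f(x_0+x)-f(x_0).$$
So $T$ is continuous.

(ii) By Theorem 2.2, $Z$ has a gap. The operator $p$ of Theorem 2.1 satisfies
$$-\|x-x'\|_1u\le p(x)-p(x')\le\|x-x'\|_1u.$$
It is therefore Lipschitz and extends by continuity to $\ell_1(S)$. The extension is sublinear because $C$ is closed. An affine minorant of the extension would restrict to an affine minorant on $\mathbb R^{(S)}$. ∎

The set $S$ above is large. For many algebras one real variable suffices. A linear functional $\rho$ on $Z$ is *strictly positive* if $\rho(z)>0$ for all $z\in C\setminus\{0\}$. A faithful state is an example, and such a functional exists whenever $H$ is separable.

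**Theorem 5.2.** *Let $Z$ be a JC-algebra with a strictly positive functional. Then $Z$ is monotone complete if and only if every Lipschitz convex operator $f:\mathbb R\to Z$ has a subgradient at $0$.*

Proof. Necessity follows from Theorem 1.1. For sufficiency, let $A$ and $B$ be chains with $A$ below $B$. The functional embeds each of them in $\mathbb R$, strictly preserving the order. Hence there are an increasing sequence $(a_n)$ cofinal in $A$ and a decreasing sequence $(b_n)$ coinitial in $B$.

For $1/(n+1)<t\le1/n$ put $k(t)=b_n$ and $k(-t)=a_n$. For $t>1$ put $k(t)=b_1$ and $k(-t)=a_1$. The function $k$ is increasing and norm bounded on $\mathbb R\setminus\{0\}$. So the Bochner integral
$$f(t)=\int_0^tk(v)\,dv$$
defines a Lipschitz convex operator. A subgradient of $f$ at $0$ has the form $t\mapsto tz$, and then
$$a_n\le-nf(-1/n)\le z\le nf(1/n)\le b_n\qquad\text{for all }n.$$
Thus $z$ lies between $A$ and $B$. So $Z$ has no gaps, and Theorem 2.2 applies. ∎

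**Remark 5.1.** Interpolation between an increasing and a decreasing *sequence* is the countable Riesz separation property of Olsen and Pedersen [9]. The first paragraph of the last proof, together with Theorem 2.2, shows that a C\*-algebra which has this property and a faithful state is monotone complete.

The hypothesis on the functional cannot be omitted from Theorem 5.2. The algebra $\ell_\infty/c_0$ has the countable Riesz separation property [9]. Interpolating between the left and right difference quotients therefore gives a subgradient at $0$ for every convex operator from $\mathbb R$ into its self-adjoint part. Nevertheless, $\ell_\infty/c_0$ is not monotone complete.
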